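\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\Ex}{\mathbb{E}}

\title{Exact Learning of Randomly Weighted Graphs of Bounded Degree\\
and Logarithmic Diameter Takes $\Theta(n\log n)$ Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Goodrich, Liu, and Panageas showed that a bounded-degree graph with independent
Pareto edge weights can be learned from $\tilde O(n^{3/2})$ composite queries.
We show that $O(n(h+\log n))$ queries suffice in expectation if the degree is
bounded by a constant and every component has hop diameter at most $h$. The
edges may be chosen by an adversary. The weights must be independent and at
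least 1, with bounded densities and means, as Pareto weights with $\alpha>1$
are. For $h=O(\log n)$ we prove a matching lower bound. If the graph is
connected, distance queries with a threshold suffice on their own. If its
weights are also bounded, distance and edge-weight queries suffice without
thresholds, and $h$ can be replaced by a given bound on the treelength. The
upper bounds rest on one property of these weights: in any graph of bounded
degree, the paths between two vertices that are shortest up to an additive
constant cover, in expectation, only a constant times as many vertices as one
shortest path.

\medskip\noindent\textbf{Keywords:} graph reconstruction, exact learning,
smoothed analysis, first-passage percolation
\end{abstract}

\section{Introduction}

In graph reconstruction we know the vertices of a network and must find its
edges by querying an oracle. A standard example is mapping a communication
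network from the delays between its nodes. Kannan, Mathieu, and Zhou~\cite{KMZ}
learn any connected unweighted graph of bounded degree from
$\tilde O(n^{3/2})$ distance queries, and they ask whether a near-linear number
is enough.

Goodrich, Liu, and Panageas~\cite{GLP} proposed a model in which the edges are
fixed and their weights are random. In their work the weights are an obstacle,
and the randomness serves to recover the bound of the unweighted case. Their
model raises three further questions.
\begin{itemize}
\item Can random weights help the learner?
\item How many queries are necessary?
\item Which of their three query types can be dropped?
\end{itemize}
The last question is posed in~\cite{GLP}. We answer all three for graphs of
constant degree and logarithmic diameter. This class contains all
bounded-degree expanders, and it is a natural idealization of small-world
networks such as peer-to-peer overlays.

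\subsection{Queries}

For $t\ge1$, the \emph{layer} $G[w\ge t]$ consists of all vertices of $G$ and
the edges of weight at least $t$. Weights are at least 1, so $G[w\ge1]=G$. A
\emph{composite query}~\cite{GLP} is any one of the following.
\begin{itemize}
\item \textbf{Distance query}: $q_d(u,v,t)$ is the weighted distance from $u$
to $v$ in $G[w\ge t]$, possibly $\infty$.
\item \textbf{Edge-weight query}: $q_w(u,v,t)$ is the weight of $uv$ if this is
an edge of $G[w\ge t]$, and 0 otherwise.
\item \textbf{Component query}: $q_c(u,S,t)$ is one bit, telling whether $u$ is
connected in $G[w\ge t]$ to a vertex of $S$.
\end{itemize}
A query is \emph{without a threshold} if $t=1$. The learner must output all
edges with their weights, including edges that lie on no shortest path.

\subsection{Related Work}

For maximum degree $D$ and Pareto weights with parameter $\alpha$, the
algorithm of~\cite{GLP} uses $\tilde O((1+\frac1\alpha\log D)D^3n^{3/2})$
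composite queries. For connected graphs with weights in $[1,W]$, the same paper
obtains $\tilde O(D^{3W}n^{3/2})$ without thresholds. Both algorithms use the
Voronoi cells of~\cite{KMZ}. By subdividing such cells recursively, Buraczewski
and Gawrychowski~\cite{BuG} improved the bound for unweighted graphs of bounded
degree to $n^{4/3+o(1)}$.

Near-linear bounds are known for several unweighted classes. Mathieu and
Zhou~\cite{MZ} treat random regular graphs, and Abrahamsen et al.~\cite{ABRS}
treat bounded-degree graphs with unique shortest paths. For treelength $\tau$,
Kaudan and Nayyeri~\cite{KN} use $O(D^{3\tau+2}n\log n)$ queries, improving on
Bastide and Groenland~\cite{BG2}. Unweighted trees of bounded degree require
$\Omega(n\log n)$ distance queries~\cite{BG1}. That lower bound does not apply
to random weights, where a single real answer can identify a whole path.

Our analysis borrows two tools from first-passage percolation. The first is to
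fix all weights but one and consider the value at which the remaining edge
joins the shortest path. Damron et al.~\cite{DHJLS} use this to compare the
frequencies of different weights along a shortest path in a lattice. It also
underlies the isolation lemma~\cite{MVV} and its use in smoothed
analysis~\cite{BV}. The second tool is Kesten's counting argument, which shows
that unusually light edges cannot make up most of a long path~\cite{Kesten}.

\subsection{Our Results}

Table~\ref{tab} lists our bounds. They hold for independent weights with
bounded densities and means (Definition~\ref{def:model}). The algorithms are
deterministic and correct with probability 1.

\begin{table}[hbt]
\centering\small
\caption{Expected query complexity for constant degree and random weights. Here
$h$ bounds the hop diameter of every component, and $\tau$ is a given bound on
the treelength.}
\label{tab}
\smallskip
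\begin{tabular}{llll}
\toprule
Graphs & Queries & Query complexity & \\
\midrule
Possibly disconnected & $q_d,q_w,q_c$ & $O(n(h+\log n))$ & Theorem~\ref{thm:main}\\
Connected & $q_d$ & $O(n(h+\log n))$ & Theorem~\ref{thm:dist}\\
Connected, bounded weights & $q_d,q_w$ with $t=1$ & $O(n(\tau+\log n))$ & Theorem~\ref{thm:tl}\\
Trees, $D=3$, $h=O(\log n)$, i.i.d.\ weights & $q_d,q_w,q_c$ & $\Omega(n\log n)$ & Theorem~\ref{thm:lower}\\
\bottomrule
\end{tabular}
\end{table}

The first row is the main result. With the last row, it shows that the query
complexity for logarithmic diameter is $\Theta(n\log n)$. In contrast
to~\cite{MZ}, the edge set need not be random.

The third row gives a smoothed answer, in the sense of~\cite{ST}, to the
question of Kannan, Mathieu, and Zhou for graphs of polylogarithmic treelength.
Fix $0<\eta<1$, and give the edges of such a graph, connected and of constant
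degree, independent uniform weights in $[1,1+\eta]$. Then $\tilde O(n)$
ordinary distance queries suffice. The dependence on $\tau$ is linear, whereas
the unweighted bound of~\cite{KN} is exponential in $\tau$. We get $O(n\log n)$
whenever $\tau=O(\log n)$, which includes graphs of logarithmic diameter and
graphs of bounded hyperbolicity~\cite{CDEHV}.

Our method does not use Voronoi cells. Fix a center $a$. If $uv$ is a light
edge, then the shortest path from $a$ to $u$, followed by $uv$, is almost a
shortest route from $a$ to $v$. So we can find the neighbors of $v$ by
following all almost shortest routes from $a$ to $v$. With unit weights this
can be hopeless: in two complete binary trees glued at their leaves, every
vertex lies on a shortest path between the roots. Breaking ties does not help
either, because we must allow an additive error as large as an edge.
Lemma~\ref{lem:interval} shows that with random weights these routes cover only
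$O(h)$ vertices in expectation, whatever the edge set is.

The results have three limitations. They give no improvement for graphs of
large diameter and treelength, so they do not settle the smoothed question for
all bounded-degree graphs. The hidden constants are exponential in a polynomial
of $D$, while the bound of~\cite{GLP} is polynomial in $D$. Finally, Pareto
weights with $\alpha\le1$ are not covered.

\section{Preliminaries}

Let $G=(V,E,w)$ be an undirected graph with $n$ vertices, $m$ edges, and
maximum degree at most $D$, where $D\ge2$. We write $d(u,v)=q_d(u,v,1)$ for the
weighted distance, $\delta(u,v)$ for the hop distance, and $w_{\max}$ for the
largest weight. Paths are simple. The set $V$ has a fixed order.

\begin{definition}\label{def:model}
The graph has \emph{random weights} if $E$ is fixed and the weights $w_e$ are
independent random variables in $[1,\infty)$, each with a density bounded by
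$\phi$ and with mean at most $\mu$. They need not be identically distributed.
\end{definition}

The Pareto distribution $F(x)=1-x^{-\alpha}$ of~\cite{GLP} qualifies for
$\alpha>1$, with $\phi=\alpha$ and $\mu=\alpha/(\alpha-1)$. The learner knows
$V$, $D$, and $\mu$. Asymptotic notation hides the dependence on $D$, $\phi$,
and $\mu$.

With probability 1, different sets of edges have different total weights, and
we assume this throughout. Thus the weights are distinct, shortest paths are
unique, and the finite distances from any one vertex are distinct. The number
of edges of a path is at most its weight. Considering a fixed path with the
fewest hops gives $\Ex\,d(u,v)\le\mu\,\delta(u,v)$.

\begin{definition}
For $s\ge0$ and vertices $a,v$ of the same component, let
\[
I_s(a,v)=\{x\in V:\ d(a,x)+d(x,v)\le d(a,v)+s\}.
\]
\end{definition}

\begin{fact}[\cite{LM}]\label{fact:comp}
The components of a layer can be found with $O(n\log n)$ component queries.
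\end{fact}

\begin{fact}[Tree search]\label{fact:search}
In a known rooted tree with $k$ nodes and maximum degree $\Delta$, an unknown
node $z$ can be found with $O(\Delta\log k)$ questions of the form ``is $z$ in
the subtree of $x$?''
\end{fact}

Fact~\ref{fact:search} is standard. The $k'\ge2$ remaining candidates form a
tree, some edge of which has at least $(k'-1)/\Delta$ of them on each side, and
one question decides the side.

\section{Queries with a Threshold}\label{sec:main}

This section presents near-shortest-path reconstruction (NSP-R), which proves
the first row of Table~\ref{tab}.

\subsection{Description of NSP-R}

Algorithm~\ref{alg:main} keeps a global set $H$ of discovered edges with their
weights. It uses one nontrivial threshold, the constant $W=2D\mu$. The layer at
this threshold has small components, and, as in~\cite{GLP}, we search them
exhaustively. All lighter edges are found by one call to EXPLORE for each
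component of $G$.

\begin{algorithm}[hbt]
\caption{Near-shortest-path reconstruction (NSP-R)}\label{alg:main}
\begin{algorithmic}[1]
\Function{NSP-R}{$V$}
\State $W\gets2D\mu$, $H\gets\emptyset$
\State Find the components of $G$ and of $G[w\ge W]$ \Comment{Fact~\ref{fact:comp}.}
\For{each component $c$ of $G[w\ge W]$}
\State Query $q_w(u,v,W)$ for all pairs in $c$ and add the edges found to $H$
\EndFor
\For{each component $C$ of $G$}
\State \Call{EXPLORE}{first vertex of $C$, $C$}
\EndFor
\State \Return $H$
\EndFunction
\Statex
\Procedure{EXPLORE}{$a,Z$}
\State Query $d(a,v)$ for all $v\in Z$
\For{$v\in Z$ in increasing order of $d(a,v)$}
\State $X\gets$ the vertices reachable from $a$ along $H$ without leaving $I_W(a,v)$
\State Query $q_w(x,v,1)$ for all $x\in X\setminus\{v\}$ and add the edges found to $H$
\EndFor
\EndProcedure
\end{algorithmic}
\end{algorithm}

The set $X$ is computed by a graph search in $H$. When the search meets a
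vertex $x$, it queries $d(a,x)$ and $d(x,v)$ to decide whether
$x\in I_W(a,v)$. It meets at most $1+D|X|$ vertices. So the number of queries
that EXPLORE spends on $v$ is at most
\begin{equation}\label{eq:cost}
1+2(1+D|X|)+|X|\ \le\ (2D+4)\,|I_W(a,v)|.
\end{equation}

\subsection{Correctness of NSP-R}

Consider a call EXPLORE$(a,Z)$. A vertex $u$ is \emph{accessible} if every edge
of the shortest path from $a$ to $u$ is either in $H$ when the call starts, or
has weight at most $W$ and has its endpoint farther from $a$ in $Z$.

\begin{lemma}\label{lem:explore}
Let $uv$ be an edge of weight at most $W$ such that $u$ is accessible,
$v\in Z$, and $d(a,u)<d(a,v)$. Then $uv\in H$ after the iteration for $v$.
\end{lemma}

\begin{proof}
We use induction on the order of the iterations. Let $P$ be the shortest path
from $a$ to $u$. Suppose that an edge $u'v'$ of $P$, with $v'$ farther from
$a$, is not initially in $H$. Then it has weight at most $W$, $u'$ is
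accessible, $v'\in Z$, and $d(a,v')\le d(a,u)<d(a,v)$. By induction it was
found in an earlier iteration. So all of $P$ is in $H$ when the iteration for
$v$ starts. Every vertex $x$ of $P$ satisfies
\[
d(a,x)+d(x,v)\le d(a,x)+d(x,u)+W=d(a,u)+W<d(a,v)+W .
\]
Hence $P$ stays in $I_W(a,v)$. It follows that $u\in X$, and the pair $u,v$ is
queried.
\end{proof}

\begin{theorem}[Main correctness]\label{thm:correct}
With probability 1, NSP-R returns exactly the edges of $G$ with their weights.
\end{theorem}

\begin{proof}
Only edges confirmed by $q_w$ enter $H$. The first loop finds all edges of
weight at least $W$. So in the call for a component $C$, every vertex of $C$ is
accessible. Lemma~\ref{lem:explore} applies to each remaining edge of $C$, with
$u$ the endpoint closer to the center.
\end{proof}

\subsection{Query Complexity of NSP-R}

By~\eqref{eq:cost}, we need to bound $|I_W(a,v)|$. It is easier to count edges
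first. Fix distinct vertices $a,v$ of one component. For $s\ge0$, let $M_s$ be
the set of edges that lie on some $a$--$v$ path of weight at most $d(a,v)+s$.
Then $M_0$ is the shortest path.

The idea is to compare $M_s$ with $M_{s-\varepsilon}$. Lowering the weight of
an edge of $M_s$ by $\varepsilon$ puts it in $M_{s-\varepsilon}$. This costs a
constant factor in probability, unless the weight is already near the bottom of
its range. Edges of that kind are too rare to make up half of a large connected
subgraph, and $M_s$ is connected.

\begin{lemma}[Edges on near-shortest paths]\label{lem:edges}
For every $s\ge0$,
\[
\Ex|M_s|\le(66D^4)^{\lceil32\phi D^4s\rceil}\ \Ex|M_0| .
\]
\end{lemma}

\begin{proof}
Let $p=1/(16D^4)$ and $\varepsilon=p/(2\phi)$. For every edge $e$ choose
numbers $b_e<c_e$ with
\[
\Pr(w_e\le b_e)=p/2,\qquad \Pr(w_e\le c_e)=p .
\]
The density bound gives $c_e-b_e\ge\varepsilon$. Call $e$ \emph{low} if
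$w_e\le c_e$, and let $Y_s$ be the number of edges of $M_s$ that are not low.

\emph{Step 1: $\Ex\,Y_s\le(2/p)\,\Ex|M_{s-\varepsilon}|$ for
$s\ge\varepsilon$.} Fix an edge $e$ that lies on some $a$--$v$ path; other
edges contribute nothing. Let $A_e$ be the least weight of an $a$--$v$ path
avoiding $e$, or $\infty$ if there is none. Write the least weight of an
$a$--$v$ path through $e$ as $B_e+w_e$. Then $\theta_e=A_e-B_e$ depends only on
the other weights, so it is independent of $w_e$. Since
$d(a,v)=\min(A_e,B_e+w_e)$, for every $s'\ge0$ we have
\[
e\in M_{s'}\iff B_e+w_e\le\min(A_e,B_e+w_e)+s'\iff w_e\le\theta_e+s' .
\]
Therefore
\begin{align*}
\Pr(e\in M_s,\ w_e>c_e)
&\le\Pr(\theta_e+s>c_e)\\
&\le\Pr(\theta_e+s-\varepsilon\ge b_e)\\
&=\tfrac2p\,\Pr(\theta_e+s-\varepsilon\ge b_e,\ w_e\le b_e)\\
&\le\tfrac2p\,\Pr(e\in M_{s-\varepsilon}).
\end{align*}
Summing over $e$ proves Step 1.

\emph{Step 2: $\Ex|M_s|\le2\,\Ex\,Y_s+2$.} For $k\ge1$, let $\mathcal E_k$ be
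the event that some connected subgraph with $k$ edges contains $a$ and has at
least $k/2$ low edges. A connected subgraph with $k$ edges that contains $a$ is
traced by a closed walk of length $2k$ from $a$, so there are at most $D^{2k}$
of them. A union bound over the subgraph and its set of low edges gives
\[
\Pr(\mathcal E_k)\le D^{2k}\,2^k\,p^{k/2}=2^{-k}.
\]
The set $M_s$ is a union of paths from $a$, so it is connected and contains
$a$. If $|M_s|=k$ and $\mathcal E_k$ fails, then $k\le2Y_s$. Thus
$|M_s|\le2Y_s+\sum_kk\,\mathbf 1_{\mathcal E_k}$ always holds. Step 2 follows
from $\sum_kk2^{-k}=2$.

Since $|M_{s-\varepsilon}|\ge1$, the two steps give, for $s\ge\varepsilon$,
\[
\Ex|M_s|\le(4/p+2)\,\Ex|M_{s-\varepsilon}|\le66D^4\,\Ex|M_{s-\varepsilon}| .
\]
The sets $M_s$ increase with $s$. So we may round $s$ up to a multiple of
$\varepsilon$ and apply this inequality $\lceil s/\varepsilon\rceil$ times.
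\end{proof}

\begin{lemma}[Vertices on near-shortest routes]\label{lem:interval}
Let $K_s=2(D+1)^{s/2}(66D^4)^{\lceil32\phi D^4s\rceil}$. For fixed distinct
vertices $a,v$ of one component,
\[
\Ex|I_s(a,v)|\le K_s\,\Ex|M_0|\le K_s\,\mu\,\delta(a,v).
\]
Moreover, $|I_s(a,a)|\le K_s$.
\end{lemma}

\begin{proof}
At most $(D+1)^{s/2}$ vertices lie within weighted distance $s/2$ of a given
vertex. This proves the last statement.

Now let $a\ne v$ and $x\in I_s(a,v)$. Let $P_1$ and $P_2$ be the shortest paths
from $a$ to $x$ and from $x$ to $v$. Let $y$ be the first vertex of $P_1$ that
lies on $P_2$. Following $P_1$ to $y$ and then $P_2$ to $v$ gives an $a$--$v$
path of weight
\[
d(a,x)+d(x,v)-2d(x,y)\le d(a,v)+s-2d(x,y).
\]
So its edges are in $M_s$. Its weight is at least $d(a,v)$, so
$d(x,y)\le s/2$. Every vertex of $I_s(a,v)$ is therefore within distance $s/2$
of an endpoint of an edge of $M_s$, and $|I_s(a,v)|\le2(D+1)^{s/2}|M_s|$. Apply
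Lemma~\ref{lem:edges}, and use $\Ex|M_0|\le\Ex\,d(a,v)\le\mu\,\delta(a,v)$.
\end{proof}

\begin{lemma}[Heavy components]\label{lem:heavy}
The components $c$ of $G[w\ge2D\mu]$ satisfy $\Ex\sum_c|c|^2\le2n$.
\end{lemma}

\begin{proof}
By Markov's inequality, each edge is in this layer with probability at most
$1/(2D)$. At most $D^k$ paths with $k$ edges start at a given vertex. So the
expected size of its component is at most $\sum_{k\ge0}2^{-k}=2$. Now sum over
the vertices.
\end{proof}

\begin{theorem}[Query complexity]\label{thm:main}
Let $G$ have constant maximum degree and random weights, and suppose that every
component has hop diameter at most $h$. Then NSP-R learns $G$ with
$O(n(h+\log n))$ composite queries in expectation. It does not need to know
$h$.
\end{theorem}

\begin{proof}
Finding the components takes $O(n\log n)$ queries. The exhaustive searches take
$O(n)$ in expectation, by Lemma~\ref{lem:heavy}. The center of each component
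of $G$ does not depend on the weights. So by~\eqref{eq:cost} and
Lemma~\ref{lem:interval}, EXPLORE spends at most $(2D+4)K_W\mu(h+1)$ queries on
each vertex in expectation.
\end{proof}

\begin{remark}
The theorem does not rely on the precision of real-valued distances. Suppose
each answer to $q_d$ may be off by $0.1$. Let EXPLORE sort by the reported
values, and admit $x$ when the reported value of $d(a,x)+d(x,v)-d(a,v)$ is at
most $W+0.5$. The vertices of a shortest path from $a$ are still processed in
order, and if $u$ is processed before $v$ then $d(a,u)\le d(a,v)+0.2$. So the
proof of Lemma~\ref{lem:explore} still finds every edge, with $u$ its earlier
endpoint. The search stays inside $I_{W+1}(a,v)$.
\end{remark}

\section{Distance Queries Alone}

We next show that connected graphs need neither edge-weight queries nor
component queries. The two lemmas below make no assumption on the degree or the
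diameter.

\begin{lemma}[Edge weights]\label{lem:qw}
An edge-weight query can be simulated by at most $\log_2w_{\max}+2$ distance
queries. If only edges of weight at most $W$ must be detected, then
$\log_2W+1$ distance queries suffice.
\end{lemma}

\begin{proof}
To test distinct vertices $u,v$, start with $t=1$ and repeat the following. Let
$x=q_d(u,v,t)$. If $x=\infty$, report that there is no edge. If $x<2t$, the
path found has only one edge, so report an edge of weight $x$. Otherwise set
$t\gets x$.

If $uv$ is an edge and $t\le w_{uv}$, then $x\le w_{uv}$. So $t\le w_{uv}$
holds throughout, and the report is correct. Each repetition at least doubles
$t$, and the answer is $\infty$ once $t>w_{\max}$. For the second statement,
stop as soon as $t>W$.
\end{proof}

For components, we learn how they split as the threshold grows. We insert the
vertices one at a time, as is done when an evolutionary tree is learned from
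triples~\cite{KLW}. The cost of locating each split is shared among all the
insertions.

\begin{lemma}[Components]\label{lem:qc}
Let $G$ be connected, and suppose that any two weights differ by at least $g$,
where $0<g\le1$. After $O(n\log(nw_{\max}/g))$ distance queries, the components
of any layer can be found with $n-1$ further distance queries. Neither $g$ nor
$w_{\max}$ has to be known.
\end{lemma}

\begin{proof}
For $u\ne v$, let $\beta(u,v)$ be the largest $t$ with $q_d(u,v,t)<\infty$. It
is the weight of an edge, one query decides whether $\beta(u,v)\ge t$, and
\begin{equation}\label{eq:ultra}
\beta(u,v)\ge\min(\beta(u,x),\beta(x,v))
\end{equation}
for any third vertex $x$. As $t$ grows, edges disappear one at a time, so a
component splits into at most two parts at a time. In particular, the three
values of $\beta$ on three distinct vertices are never all equal.

Let $S$ be the set of vertices inserted so far. The nonempty intersections of
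$S$ with components of layers, ordered by inclusion, form a rooted binary tree
whose leaves are the singletons. We maintain this tree. Each internal node
stores two vertices $p,q$, one from each child, and an interval $[l,r)$ that
contains $\beta(p,q)$. The interval is initially $[1,\infty)$. To \emph{refine}
it, split it at its midpoint, or at $2l$ if $r=\infty$, and use one query to
keep the correct part.

To insert $v$, let $C$ be the smallest component of a layer that contains $v$
and meets $S$, and let $z$ be the node $C\cap S$. When $C$ splits, $v$ is
separated from all of $z$. So the new tree is obtained by placing a new node
above $z$, with children $z$ and $\{v\}$. We find $z$ by
Fact~\ref{fact:search}.

Consider a node that stores $p,q$, and let $y$ be its child containing $p$. The
component of $p$ just above threshold $\beta(p,q)$ meets $S$ in exactly $y$. So
$z$ is in the subtree of $y$ if and only if this component contains $v$, that
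is, $\beta(v,p)>\beta(p,q)$. We decide this with at most three queries, as
follows.
\begin{itemize}
\item If $\beta(v,p)\ge r$, the answer is yes.
\item If $\beta(v,p)<l$, the answer is no.
\item If $\beta(v,q)\ge r$, the answer is no, because~\eqref{eq:ultra} gives
$\beta(p,q)\ge\beta(v,p)$.
\end{itemize}
If no case applies, all three values lie in $[l,r)$, again
by~\eqref{eq:ultra}. The interval then contains two different edge weights. We
refine it and try again.

An interval of length at most $g$ is never refined. So each node is refined
$O(1+\log(w_{\max}/g))$ times in the whole run, at a cost of $O(1)$ queries
each time. Apart from this, an insertion costs $O(\log n)$ queries.

When $S=V$, test $\beta(p,q)\ge t$ at each of the $n-1$ internal nodes. The
components of $G[w\ge t]$ are the maximal nodes among the leaves and the nodes
that pass.
\end{proof}

\begin{theorem}[Query complexity]\label{thm:dist}
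A connected graph with constant maximum degree, random weights, and hop
diameter at most $h$ can be learned, with probability 1, from
$O(n(h+\log n))$ expected queries of type $q_d$.
\end{theorem}

\begin{proof}
Run NSP-R with the simulations above. Let $g$ be the minimum of 1 and the least
difference between two weights. For $x\le1$ we have $\Pr(g<x)\le m^2\phi x$.
Also $\Ex\,w_{\max}\le m\mu$. Hence $\Ex\log(w_{\max}/g)=O(\log n)$, and
Lemma~\ref{lem:qc} costs $O(n\log n)$ queries in expectation.

EXPLORE only has to detect edges of weight at most $W$, so Lemma~\ref{lem:qw}
multiplies its cost by a constant. For the exhaustive searches, use
$\log_2w_{\max}\le3\log_2n+w_{\max}/n^3$ and $\sum_c|c|^2\le n^2$. With
Lemma~\ref{lem:heavy}, their expected cost is at most
\[
\Ex\Big[(\log_2w_{\max}+2)\sum_c|c|^2\Big]\le2n(3\log_2n+2)+m\mu/n=O(n\log n).
\qedhere
\]
\end{proof}

\section{Lower Bounds}

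As in the unweighted lower bound~\cite{BG1}, we hide the positions of the
leaves of a known tree. Here the answers are real numbers, and one of them may
name a vertex deep in the tree. We show that such an answer must reveal the
same information about two leaves at once. This lets us compress the whole run.

\begin{theorem}[Lower bound]\label{thm:lower}
Let the weights be i.i.d.\ from a fixed distribution allowed by
Definition~\ref{def:model}. For every large $\ell$ there is a family of trees
with $n=3\cdot2^\ell-1$ vertices, maximum degree 3, and hop diameter
$2\ell+2$, with the following property. Any randomized algorithm that learns
each tree of the family with probability at least $1/2$ makes
$\Omega(n\log n)$ composite queries in expectation on one of them.
\end{theorem}

\begin{proof}
Let $N=2^\ell$. Let $B$ be the complete binary tree whose nodes are the binary
strings of length at most $\ell$, with root $\rho$. Choose a uniformly random
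bijection $\pi:\{1,\dots,N\}\to\{0,1\}^\ell$, and attach a new vertex $u_i$ to
$\pi(i)$ for each $i$. The \emph{address} of $u_i$ is $\pi(i)$, and a node of
$B$ is its own address.

Give the algorithm, for free, the weights of $B$ and the vector $y$ with
$y_i=d(\rho,u_i)$. If $z$ is the longest common prefix of the addresses of
distinct vertices $x,x'$, then
\[
d(x,x')=d(\rho,x)+d(\rho,x')-2d(\rho,z).
\]
A query $q_d$ on this pair returns this number or $\infty$, and a query $q_w$
returns this number or 0. So the answer is determined by the free information,
$z$, and one bit. The answer to $q_c$ is one bit.

Fix the free information and the coins of the algorithm, and let
$Q=\lfloor N\ell/100\rfloor$. We encode a run with at most $Q$ queries. Keep a
\emph{revealed prefix} of the address of each vertex. It starts empty for
$u_i$, and it is the full address for a node of $B$. Record the one bit of each
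query. For a query on a pair $x,x'$, let $z_0$ be the longest common prefix of
their revealed prefixes, and also record
\begin{itemize}
\item the integer $j=|z|-|z_0|\ge0$, and
\item the $k\ge0$ bits of $z$ that extend beyond the longer revealed prefix.
\end{itemize}
Then replace by $z$ each of the two revealed prefixes that is shorter than $z$.

The record determines $z$. This is clear if $j=0$. If $j>0$, then $z_0$ is the
shorter revealed prefix, and the remaining bits of $z$ are read from the longer
one and from the record. In that case the shorter prefix grows by $j$ and the
longer one by $k\le j$. The total growth of all prefixes is at most $N\ell$.
Summing over the queries,
\[
\sum j\le N\ell,\qquad\sum k\le N\ell/2 .
\]
After padding with zeros, the number of possible records is at most
\[
2^Q\binom{N\ell+Q}{Q}2^{N\ell/2}
\le2^{0.01N\ell}\,(101e)^{0.01N\ell}\,2^{0.5N\ell}\le N^{0.6N}.
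\]
The record determines the output. So the algorithm succeeds within $Q$ queries
for at most $N^{0.6N}$ bijections $\pi$.

It remains to show that $y$ says little about $\pi$. Let $f$ be the density of
the weights. Given the weights of $B$ and the coins, the pair $(\pi,y)$ has
joint density
\[
\frac1{N!}\prod_{i=1}^Nf\big(y_i-d(\rho,\pi(i))\big)\le\frac{\phi^N}{N!}.
\]
Let $\Lambda=\{y\ge0:\sum_iy_i\le10\mu(\ell+1)N\}$. By Markov's inequality,
$\Pr(y\notin\Lambda)\le1/10$. The volume of $\Lambda$ is
$(10\mu(\ell+1)N)^N/N!$. Integrating over $\Lambda$ and using $N!\ge(N/e)^N$,
the probability of success within $Q$ queries is at most
\[
\frac1{10}+\big(10e^2\phi\mu(\ell+1)N^{-0.4}\big)^N\le\frac14
\]
for large $\ell$. So the algorithm makes more than $Q$ queries with probability
at least $1/4$. For some $\pi$, its expected number of queries is at least
$Q/4$.
\end{proof}

\begin{remark}
For Pareto weights, an algorithm that is correct with probability 1 needs
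$\Omega(n^2)$ queries if it has no distance queries, or if it has no
thresholds. Let $G$ be a complete binary tree, and add an edge between two
leaves $u,v$. Given the weights of $G$, the new edge is the lightest with
positive probability, and then it changes no answer to $q_c$. It is also
heavier than $d(u,v)$ with positive probability, and then it changes no answer
to $q_d$ or $q_c$ with $t=1$. In either setting only $q_w$ on the pair $u,v$
can detect it. So on $G$ the algorithm must almost surely query all pairs of
leaves.
\end{remark}

\section{Conclusion}

With constant degree, logarithmic diameter, and the random weights of
Definition~\ref{def:model}, exact learning takes $\Theta(n\log n)$ composite
queries. For connected graphs, distance queries with a threshold achieve this
bound alone. The main open problem is whether $\tilde O(n)$ queries suffice for
every bounded-degree graph with random weights. Lemma~\ref{lem:interval} holds
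for all such graphs, but EXPLORE pays for every side branch of a long shortest
path, and we do not know how to skip these branches in general.

\appendix
\section{Queries without a Threshold}

In this appendix $G$ is connected, and its random weights lie in $[1,W]$ for a
known constant $W$. EXPLORE uses this value of $W$, and all queries have $t=1$.
One call to EXPLORE would learn $G$ with $O(nh)$ expected queries. We now
replace the diameter by the treelength.

The \emph{treelength} of $G$ is the least $\tau$ such that $G$ has a tree
decomposition in which any two vertices of a bag have hop distance at most
$\tau$. It never exceeds the hop diameter. We are given an integer $\tau\ge1$
that bounds it. Let $r$ be the first vertex of $V$, let
$L_j=\{v:\delta(r,v)=j\}$, and write $L_{\le j}$ and $L_{\ge j}$ for unions of
these levels. As in~\cite{KN}, we use treelength through the following fact.

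\begin{fact}[Theorem 8 in \cite{DG}]\label{fact:dg}
If $y,y'\in L_j$ are connected in $G[L_{\ge j}]$, then $\delta(y,y')\le3\tau$.
\end{fact}

\subsection{Description of LOCAL-R}

The algorithm LOCAL-R calls EXPLORE from centers within $O(\tau)$ hops of the
vertices being processed. The centers depend only on the edge set, so that
Lemma~\ref{lem:interval} applies to them.

It first learns the weighted shortest-path tree $T$ from $r$. Query all
distances from $r$, and add the vertices in increasing order of distance.
Shortest paths are unique, so the parent of the next vertex $v$ is in the
subtree of $x$ if and only if $d(r,x)+d(x,v)=d(r,v)$. By
Fact~\ref{fact:search}, we obtain $T$ with $O(Dn\log n)$ queries.

Let $\lambda=\lceil2\tau W\rceil$ and $R=(6\tau+2\lambda)W$. Starting from
$H=\emptyset$, run a phase for each $j=0,\lambda,2\lambda,\dots$ with
$L_j\ne\emptyset$. We will show that when a phase $j>0$ starts, $H$ contains
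all edges of $G[L_{\le j+\lambda}]$. A breadth-first search in $H$ then gives
the levels up to $j+\lambda$. Phase $j$ has three steps.
\begin{enumerate}
\item For each $y\in L_j$, let $a(y)$ be the first vertex of $L_j$ in the
component of $y$ in the \emph{band} $G[L_{j-2\tau}\cup\dots\cup L_{j+2\tau}]$.
For $j=0$, let $a(r)=r$.
\item For each $v\in L_{\ge j}$, let $y(v)$ be the last vertex of $L_j$ on the
path from $r$ to $v$ in $T$. If $d(y(v),v)\le R$, put $v$ in the set
$Z_{a(y(v))}$.
\item Call EXPLORE$(a,Z_a)$ for each nonempty $Z_a$.
\end{enumerate}
The first two steps need no queries, since $2\tau\le\lambda$ and
$d(y(v),v)=d(r,v)-d(r,y(v))$.

\subsection{Correctness of LOCAL-R}

\begin{lemma}[Centers]\label{lem:centers}
For every component $C$ of $G[L_{\ge j}]$ there is a vertex $a_C\in L_j$, not
depending on the weights, such that every $v\in C$ satisfies $y(v)\in C$,
$a(y(v))=a_C$, and $\delta(a_C,v)\le7\tau+\delta(r,v)-j$.
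\end{lemma}

\begin{proof}
The case $j=0$ is immediate, so let $j\ge\lambda\ge2\tau$. By
Fact~\ref{fact:dg}, two vertices of $C\cap L_j$ are joined by a path of at most
$3\tau$ hops, and such a path stays in the band. So $a(\cdot)$ has a common
value $a_C$ on $C\cap L_j$. The path of $T$ from $y(v)$ to $v$ stays in
$L_{\ge j}$, so $y(v)\in C$.

Some $y\in C\cap L_j$ has $\delta(y,v)=\delta(r,v)-j$. From each of $y$ and
$a_C$, take $2\tau$ hops towards $r$. The two vertices reached lie in
$L_{j-2\tau}$ and are connected in the band. By Fact~\ref{fact:dg} they are at
most $3\tau$ hops apart. Hence $\delta(a_C,y)\le7\tau$.
\end{proof}

\begin{lemma}[Correctness]\label{lem:phase}
After phase $j$, the set $H$ contains all edges of $G[L_{\le j+2\lambda}]$.
\end{lemma}

\begin{proof}
By induction, if $j>0$ then the edges of $G[L_{\le j+\lambda}]$ are known when
the phase starts. So every edge that we must still find has both endpoints in
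$C\cap L_{\le j+2\lambda}$ for some component $C$ of $G[L_{\ge j}]$. Let
$a=a_C$. By Lemma~\ref{lem:explore}, it suffices to show that every
$x\in C\cap L_{\le j+2\lambda}$ is in $Z_a$ and is accessible.

Let $P$ be the shortest path from $a$ to $x$, and let $y$ be its last vertex in
$L_j$. Consider first the part of $P$ before $y$, which is empty if $j=0$.
Whenever it enters the levels beyond $j$, it does so along a subpath of
$G[L_{\ge j}]$ with both ends in $L_j$. This subpath is a shortest path, so by
Fact~\ref{fact:dg} it has weight at most $3\tau W$, and hence at most $3\tau W$
edges. It therefore stays in $L_{\le j+\lambda}$. So all edges of $P$ before
$y$ are already in $H$.

The part of $P$ from $y$ to $x$ lies in $C$. By Fact~\ref{fact:dg},
$\delta(y,x)\le3\tau+2\lambda$, and every vertex $z$ of this part satisfies
\[
d(y(z),z)\le d(y(z),y)+d(y,x)\le3\tau W+(3\tau+2\lambda)W=R .
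\]
So all these vertices, including $x$, are in $Z_a$. Every edge has weight at
most $W$, so $x$ is accessible.
\end{proof}

\subsection{Query Complexity of LOCAL-R}

\begin{theorem}[Query complexity]\label{thm:tl}
Let $G$ be connected, with constant maximum degree, treelength at most a given
$\tau$, and random weights in $[1,W]$ for a given constant $W$. Then LOCAL-R
learns $G$, with probability 1, from $O(n(\tau+\log n))$ expected distance and
edge-weight queries without a threshold. If $W<2$, distance queries alone
suffice.
\end{theorem}

\begin{proof}
The last phase $j$ has $L_{j+\lambda}=\emptyset$, so correctness follows from
Lemma~\ref{lem:phase}. The tree $T$ costs $O(n\log n)$ queries.

A vertex $v$ is processed in phase $j$ only if $j\le\delta(r,v)\le j+R$. This
condition does not involve the weights, and it holds for at most
$R/\lambda+1\le2W+4$ phases. In each of them, Lemma~\ref{lem:centers} shows
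that the center of $v$ is a fixed vertex within $7\tau+R=O(\tau)$ hops of $v$.
By~\eqref{eq:cost} and Lemma~\ref{lem:interval}, the expected number of queries
spent on $v$ is $O(\tau)$.

If $W<2$, then distinct vertices $u,v$ are adjacent exactly when $d(u,v)<2$,
and in that case $w_{uv}=d(u,v)$. So one distance query replaces each
edge-weight query.
\end{proof}

\end{document}
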